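# On the sharp forgetting rate of spin-$J$ filters under perfect detection and arbitrary feedback rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a spin-$J$ system with $N=2J+1$ levels. Its component $J_z$ is measured continuously with strength $M$, and it is rotated by an arbitrary causal feedback of unrestricted amplitude. For perfect detection and initial states satisfying $\rho_0\le c\hat\rho_0$, we prove that the trace distance between the actual and the estimated filter is at most $2\sqrt c\,N^{3/2}e^{-Mt/2}$ in mean and has sample Lyapunov exponent at most $-M/2$. This rate depends neither on $J$ nor on the feedback, and it is optimal for every $J$. For $c=2$, the worst-case forgetting time is of order $(\log N)/M$. Two further results hold at every positive efficiency. Entanglement with an ancilla decays in mean at rate at least $M/2$. For a Hamiltonian $u_tJ_y$, the longest time for which feedback keeps apart the filters started at the two extreme eigenstates of $J_y$ is $(\log N+O(1))/M$. The main tool is a norm on pairs of vectors, built from Majorana stars, which contracts in mean at rate at least $M/2$ for every measurement axis.

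**Keywords:** Spin systems; Quantum filtering; Filter stability; Feedback; Majorana representation.

## 1. Introduction

The state of a continuously observed quantum system is computed from the measurement record by a stochastic master equation (Belavkin, 1992; Barchielli and Gregoratti, 2009). When the initial state is unknown, the equation is started from a guess, and the controller acts on the resulting estimate. One then needs to know how long the guess matters, and how much the controller can prolong this time.

Without feedback, much is known. Van Handel (2009) gave an observability criterion for stability, and Amini, Pellegrini and Rouchon (2014) showed that the fidelity between the two filters is a submartingale. Benoist and Pellegrini (2014) obtained exponential rates for non-demolition measurements. For repeated perfect measurements without dark subspaces, trajectories purify (Maassen and Kümmerer, 2006), and exponential estimates were proved by Benoist et al. (2019) and Bompais et al. (2026). The rate in the last work is given by a variational problem involving the Kraus operators. Amini et al. (2025) characterize stability for imperfect measurements of irreducible channels.

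With feedback, Mirrahimi and van Handel (2007) and Liang et al. (2019a, 2021) analyze particular stabilizing laws for spin systems. Jacobs (2003) and Liu et al. (2026) study how much feedback can *accelerate* purification. Our starting point is Liang et al. (2019b). For a spin-$\frac12$ with perfect detection, they compute the generator of the fidelity,
$$\mathscr L\mathcal F=M(1-\hat z^2)(1-\mathcal F),$$
where $\hat z$ is the third Bloch coordinate of the estimate. The feedback does not appear in this formula. They point out that the computation does not readily extend to spin $J$. To our knowledge, no published result gives a forgetting rate that is uniform in both the spin and the feedback.

In this paper we find a substitute for this identity for every $J$ (Proposition 3.5). It has the following consequences.

- **Perfect detection.** If the support of the initial estimate contains that of the actual state, the filter forgets at rate at least $M/2$ under every feedback rotation. For arbitrary initial states, either the same almost sure rate holds, or the squared error in the predicted value of $J_z$ has asymptotic time average at least $1/2$ (Theorem 3.7).
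- **Any efficiency.** Under every feedback rotation, entanglement with an ancilla decays in mean at rate at least $M/2$ (Theorem 3.8).
- **Optimality.** For perfect detection, the rate $M/2$ cannot be improved for any $J$. Feedback can nevertheless postpone forgetting by a time of order $(\log N)/M$, and this order is the largest possible (Theorem 4.2 and Corollary 4.3).

We do not obtain a forgetting rate for general pairs of states under imperfect detection.

Several ingredients are borrowed. The use of the second exterior power of the propagator comes from Benoist et al. (2019), and the square root of the impurity is the Lyapunov function of Bompais et al. (2026). The factorization of spin states is due to Majorana (1932), and Bezoutians are classical. The new ingredient is the norm (6) and its contraction property.

## 2. Model description

The actual state and its estimate evolve according to
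$$
\begin{aligned}
d\rho_t&=-i[H_t,\rho_t]dt+L(\rho_t)dt+G(\rho_t)\big(dY_t-2\sqrt{\eta M}\,\mathrm{Tr}(J_z\rho_t)dt\big),\\
d\hat\rho_t&=-i[H_t,\hat\rho_t]dt+L(\hat\rho_t)dt+G(\hat\rho_t)\big(dY_t-2\sqrt{\eta M}\,\mathrm{Tr}(J_z\hat\rho_t)dt\big),
\end{aligned}\tag{1}
$$
where

- $\rho_t$ and $\hat\rho_t$ belong to the set $\mathcal S_N$ of density matrices on $\mathbb C^N$, with $N=2J+1\ge2$, and $\mathbf J=(J_x,J_y,J_z)$ are the spin-$J$ matrices;
- $L(\rho)=-\frac M2[J_z,[J_z,\rho]]$ and $G(\rho)=\sqrt{\eta M}\,(J_z\rho+\rho J_z-2\mathrm{Tr}(J_z\rho)\rho)$, with strength $M>0$ and efficiency $\eta\in(0,1]$;
- the record satisfies $dY_t=dW_t+2\sqrt{\eta M}\,\mathrm{Tr}(J_z\rho_t)dt$, where $W$ is a Wiener process under the physical probability $\mathbb P$;
- $H_t=\mathbf u_t\cdot\mathbf J$. We call the feedback $\mathbf u_t\in\mathbb R^3$ *admissible* if it has locally integrable paths and is predictable for the filtration $(\mathcal Y_t)$ of the record.

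The spin-$J$ model of Liang et al. (2019b) is the case $H_t=\omega J_z+u(\hat\rho_t)J_y$ with $u\in\mathcal C^1$.

The fidelity $\mathcal F(\rho,\hat\rho)=\|\sqrt\rho\sqrt{\hat\rho}\|_1^2$ and the trace distance $\mathcal D(\rho,\hat\rho)=\frac12\|\rho-\hat\rho\|_1$ satisfy the standard inequalities
$$\mathcal D^2\le1-\mathcal F\le1-\mathrm{Tr}(\rho\hat\rho).\tag2$$

We use the usual linear construction of (1) (Barchielli and Gregoratti, 2009). Under a reference probability $\mathbb Q$, let $Y,Y'$ be independent Wiener processes. Put $B=\sqrt\eta\,Y+\sqrt{1-\eta}\,Y'$ and
$$dA_t=\big(-iH_t-\tfrac M2J_z^2\big)A_t\,dt+\sqrt M J_zA_t\,dB_t,\qquad A_0=I.\tag3$$
Conditioning on the record removes the integral against $Y'$, so $\tilde\rho_t=\mathbb E_{\mathbb Q}[A_t\rho_0A_t^*\,|\,\mathcal Y_t]$ solves the linear filtering equation. Its trace $Z_t$ is a positive $\mathbb Q$-martingale, and
$$\rho_t=\tilde\rho_t/Z_t,\qquad dZ_t=2\sqrt{\eta M}\,\mathrm{Tr}(J_z\rho_t)Z_t\,dY_t,\qquad d\mathbb P=Z_t\,d\mathbb Q\ \text{ on }\mathcal Y_t.\tag4$$
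The same $A_t$ applied to $\hat\rho_0$ gives $\hat Z_t$ and $\hat\rho_t$. If $\eta=1$, no conditioning is needed. We write $\mathbb E$ for expectation under $\mathbb P$.

Let $\dot U_t=-iH_tU_t$ with $U_0=I$. Then $U_t$ is a spin rotation, so $U_t^*J_zU_t=\mathbf n_t\cdot\mathbf J$ for a continuous adapted unit vector $\mathbf n_t$. In the *rotating frame*, $U_t^*A_t$ and $U_t^*\rho_tU_t$ solve (3) and (1) with $H=0$ and with $\mathbf n_t\cdot\mathbf J$ in place of $J_z$. The operators in these equations are bounded independently of the feedback.

In all proofs we rescale time so that $M=1$.

## 3. Convergence property of quantum spin-$J$ systems

### 3.1 A norm built from Majorana stars

Let $\mathcal P_j$ be the space of symmetric tensors in $(\mathbb C^2)^{\otimes j}$. We identify $\psi\in\mathcal P_j$ with the homogeneous polynomial $\psi(\xi)=(\xi^{\otimes j})^\top\psi$ in $\xi=(\xi_0,\xi_1)$. Then $\|\psi\|^2$ is $j+1$ times the mean of $|\psi(\xi)|^2$ over unit vectors $\xi$.

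For $s\in\mathbb C^2$, write $\ell_s(\xi)=\xi^\top s$. The group $SU(2)$ acts on products of linear forms by $\ell_s\mapsto\ell_{Us}$, and $J_z=\frac12(\xi_0\partial_0-\xi_1\partial_1)$. The Hilbert space of the spin is $\mathcal P_{2J}$.

Put $\psi\wedge\phi=\psi\otimes\phi-\phi\otimes\psi$, viewed as a polynomial in two variables $\xi,\zeta\in\mathbb C^2$. We normalize the Euclidean norm of $\Lambda^2\mathcal P_{2J}$ by
$$|\psi\wedge\phi|^2=\|\psi\|^2\|\phi\|^2-|\psi^*\phi|^2.$$
Set $k=2J-1$ and $[\xi,\zeta]=\xi_0\zeta_1-\xi_1\zeta_0$. For $r\in\mathcal P_k$, define
$$w_r=(\xi_0r)\wedge(\xi_1r)=[\xi,\zeta]\,r(\xi)r(\zeta).$$
Every element of $\Lambda^2\mathcal P_{2J}$ is divisible by $[\xi,\zeta]$, and the quotient, its Bezoutian, is symmetric. Hence the $w_r$ span $\Lambda^2\mathcal P_{2J}$.

Factor $r=\ell_{s_1}\cdots\ell_{s_k}$, and let $\boldsymbol\sigma$ be the vector of Pauli matrices. The directions of the vectors $(x_i,y_i,z_i)=s_i^*\boldsymbol\sigma s_i$ are the Majorana stars of $r$. For $\mathbf v=(x,y,z)$ in the closed unit ball $\mathcal B$, put
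$$\Gamma=I+\mathbf v\cdot\boldsymbol\sigma,\qquad p_i(\mathbf v)=s_i^*\Gamma s_i\ge0,\qquad P_r=p_1\cdots p_k.$$
If $k=0$, then $r$ is a constant, $P_r=|r|^2$, and all sums over $i$ below are empty.

Denote by $\langle\cdot\rangle_{\mathcal B}$ and $\langle\cdot\rangle_{\partial\mathcal B}$ the uniform averages over the ball and the sphere. Define
$$g(r)=\gamma\,\langle P_r\rangle_{\mathcal B},\qquad\gamma=2^{-2J}N\sqrt{(N+1)/3},\tag5$$
and, with the infimum taken over finite decompositions,
$$\|w\|_\star=\inf\Big\{\sum_jg(r_j):\ w=\sum_jw_{r_j}\Big\}.\tag6$$

An expression that is symmetric in the $s_i$ and linear in each $s_is_i^*$ depends only on $r$. It is continuous in $r$, by continuity of roots. This applies to $g$, and to the functions $g_1,g_2,g_3$ below. Moreover $g(r)>0$ for $r\neq0$.

Since $w_{\lambda r}=\lambda^2w_r$ and $g(\lambda r)=|\lambda|^2g(r)$, formula (6) defines a seminorm. It is invariant under rotations, because $U^{\otimes2}w_r=w_{Ur}$ and $g(Ur)=g(r)$. The first lemma shows that it is a norm.

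**Lemma 3.1.** *For every $w\in\Lambda^2\mathcal P_{2J}$, we have $|w|\le\|w\|_\star$.*

*Proof.* It suffices to show $|w_r|\le g(r)$ for $r\ne0$. Write $P=P_r$, $m_0=\langle P\rangle_{\partial\mathcal B}$ and $\mathbf m=\langle\mathbf vP\rangle_{\partial\mathcal B}$.

For a unit vector $\xi$, define $\mathbf v\in\partial\mathcal B$ by $\bar\xi\xi^\top=\Gamma/2$. Then
$$|r(\xi)|^2=2^{-k}P(\mathbf v).\tag7$$
The Gram matrix of $\xi_0r,\xi_1r$ is therefore $2^{-2J}N(m_0I+\mathbf m\cdot\boldsymbol\sigma)$, and
$$|w_r|=2^{-2J}N\sqrt{m_0^2-|\mathbf m|^2}.$$

For $\mathbf e\in\mathcal B$, the divergence theorem applied to $(\mathbf v-\mathbf e)P$ gives
$$m_0-\mathbf e\cdot\mathbf m=\langle P\rangle_{\mathcal B}+\frac13\Big\langle P\sum_i\Big(1-\frac{p_i(\mathbf e)}{p_i(\mathbf v)}\Big)\Big\rangle_{\mathcal B}.$$
The sum is at most $k$. Maximizing over $\mathbf e$ yields $m_0+|\mathbf m|\le\frac{N+1}3\langle P\rangle_{\mathcal B}$.

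Now let $\mathbf e$ maximize $P$ on $\mathcal B$. Since $1-t\le-\log t$, the sum is at most $\log(P(\mathbf v)/P(\mathbf e))\le0$. Hence $m_0-|\mathbf m|\le\langle P\rangle_{\mathcal B}$. Multiplying the two bounds proves the claim. ∎

For $\mathbf v\in\partial\mathcal B$, let $\varphi_{\mathbf v}=\ell_s^{2J}$ be the spin coherent state, where $s$ is a unit vector with $s^*\boldsymbol\sigma s=\mathbf v$. Its phase plays no role.

**Lemma 3.2.** *For $\mathbf v_0,\mathbf v_0'\in\partial\mathcal B$, we have $\|\varphi_{\mathbf v_0}\wedge\varphi_{\mathbf v_0'}\|_\star\le\frac12\sqrt{3N}\,|\mathbf v_0-\mathbf v_0'|$.*

*Proof.* We may assume that the points are distinct. After a rotation, they are $(x_0,\pm y_0,z_0)$ with $y_0=|\mathbf v_0-\mathbf v_0'|/2$. The two states are then $\ell^{2J}$ and $\ell'^{2J}$, with $\ell=\ell_s$, $\ell'=\ell_{\bar s}$ and $|\det(s,\bar s)|=y_0$.

For each $2J$-th root of unity $\lambda$, set
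$$r_\lambda=\sum_{j=0}^k\lambda^j\ell^{k-j}\ell'^j=\prod_{\lambda'\ne\lambda}(\ell-\lambda'\ell'),$$
where $\lambda'$ runs over the other such roots. We have $\ell(\xi)\ell'(\zeta)-\ell'(\xi)\ell(\zeta)=\det(s,\bar s)[\xi,\zeta]$. Factoring a difference of $2J$-th powers and summing over the roots of unity gives
$$\ell^{2J}\wedge\ell'^{2J}=\frac{\det(s,\bar s)}{2J}\sum_\lambda\lambda\,w_{r_\lambda}.$$

Each vector $s-\lambda'\bar s$ is a complex multiple of a real vector. Thus $P_{r_\lambda}$ does not depend on $y$, and the divergence theorem gives $\langle P_{r_\lambda}\rangle_{\mathcal B}=3\langle y^2P_{r_\lambda}\rangle_{\partial\mathcal B}$.

Let $p=1+\mathbf v\cdot\mathbf v_0$ and $p'=1+\mathbf v\cdot\mathbf v_0'$. By (7), on the sphere,
$$\frac1{2J}\sum_\lambda P_{r_\lambda}=\sum_{j=0}^kp^{k-j}p'^j=\frac{p^{2J}-p'^{2J}}{2yy_0}.$$
Consequently,
$$\frac1{2J}\sum_\lambda g(r_\lambda)=\frac{3\gamma}{y_0}\langle yp^{2J}\rangle_{\partial\mathcal B}=\frac{3\gamma}2\int_{-1}^1t(1+t)^{2J}dt=(N-1)\sqrt{\frac3{N+1}}\le\sqrt{3N}.\qquad∎$$

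### 3.2 Contraction under measurement

For $H=0$ and $M=1$, the solution of (3) is $A_\tau=e^{B_\tau J_z}e^{-\tau J_z^2}$. We first study the deterministic factor.

Let $r^{(i)}$ be obtained from $r$ by replacing $s_i$ with $\sigma_zs_i$. This turns one star by an angle $\pi$ about the measurement axis. Write $r_\tau=e^{-\tau J_z^2}r$.

**Lemma 3.3.** *Uniformly over $r\in\mathcal P_k$ with $\|r\|=1$,*
$$(e^{-\tau J_z^2})^{\otimes2}w_r=\Big(1-\frac{(k+1)\tau}2\Big)w_{r_\tau}+\frac\tau2\sum_iw_{r^{(i)}}+O(\tau^2).$$

*Proof.* Let $K_1,K_2$ denote $J_z$ acting on $\xi$ and on $\zeta$. Put $D=K_1-K_2$ and $\{\xi,\zeta\}=\xi_0\zeta_1+\xi_1\zeta_0$. The derivation $K_1+K_2$ annihilates $[\xi,\zeta]$, while $D$ exchanges $[\xi,\zeta]$ and $\{\xi,\zeta\}$. Hence
$$D^2w_r=w_r+2\{\xi,\zeta\}D(r\otimes r)+[\xi,\zeta]D^2(r\otimes r).$$
For $s=(\alpha,\alpha')^\top$, direct computation gives
$$D(\ell_s\otimes\ell_s)=\alpha\alpha'[\xi,\zeta],\qquad\ell_s\otimes\ell_s-\ell_{\sigma_zs}\otimes\ell_{\sigma_zs}=2\alpha\alpha'\{\xi,\zeta\}.$$
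By the Leibniz rule, $2\{\xi,\zeta\}D(r\otimes r)=\sum_i(w_r-w_{r^{(i)}})$. Since $K_1^2+K_2^2=\frac12(K_1+K_2)^2+\frac12D^2$, we obtain
$$(K_1^2+K_2^2)w_r=[\xi,\zeta](K_1^2+K_2^2)(r\otimes r)+\frac{k+1}2w_r-\frac12\sum_iw_{r^{(i)}}.$$
This identifies the first-order term. The remainder is uniform by compactness. ∎

Let $P_i$ be the product $P_r$ with the factor $p_i$ omitted, and $P_{ij}$ the product with $p_i$ and $p_j$ omitted. Define real functions $a_i,b_i,c_i$ of $\mathbf v$ by
$$a_i=\operatorname{Re}(s_i^*\Gamma\sigma_zs_i),\qquad b_i=\operatorname{Im}(s_i^*\Gamma\sigma_zs_i)=yx_i-xy_i,\qquad c_i=xx_i+yy_i.$$

The function $g$ need not be smooth where two stars collide. The next lemma shows that the singular part of its derivative has a favourable sign.

**Lemma 3.4.** *For every $r\in\mathcal P_k$, we have $g(r_\tau)\le g(r)+\int_0^\tau g_1(r_t)\,dt$, where*
$$g_1(r)=\gamma\Big\langle-\frac k2P_r+\sum_{i<j}\big(b_ib_j-a_ia_j+(1-|\mathbf v|^2)(x_ix_j+y_iy_j)\big)P_{ij}\Big\rangle_{\mathcal B}.$$

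*Proof.* Suppose first that the stars of $r$ are distinct, so that $P_r$ is smooth in $r$. We have
$$J_z^2r=\frac k4r+\frac12\sum_{i<j}r^{(ij)},$$
where $r^{(ij)}$ has both stars $i$ and $j$ turned. The direction $-\frac k4r$ contributes $-\frac k2P_r$ to the derivative of $P_r$.

The direction $r^{(ij)}$ changes only the quadratic factor
$$q=\ell_{s_i}\ell_{s_j}=q_0\xi_0^2+q_1\xi_0\xi_1+q_2\xi_1^2.$$
It moves $q$ with velocity $\sigma_z^{\otimes2}q$, whose coefficients are $(q_0,-q_1,q_2)$.

Let $\delta=\det(s_i,s_j)$, so that $\delta^2=q_1^2-4q_0q_2$. The symmetric part of $s_i\otimes s_j$ is $q$, and its antisymmetric part has squared norm $|\delta|^2/2$. Therefore
$$
\begin{aligned}
p_ip_j&=q^*\Gamma^{\otimes2}q+\tfrac12|\delta|^2\det\Gamma,\\
a_ia_j-b_ib_j&=\operatorname{Re}\,q^*(\Gamma\sigma_z)^{\otimes2}q-\tfrac12|\delta|^2\det\Gamma.
\end{aligned}
$$
The derivative of $\delta^2$ in this direction is $2\delta^2-4q_1^2$. So the derivative of $|\delta^2|$ is at least $2|\delta|^2-4|q_1|^2$. Since $\det\Gamma=1-|\mathbf v|^2\ge0$, the derivative of $p_ip_j$ is at least
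$$2(a_ia_j-b_ib_j)-2(1-|\mathbf v|^2)(|q_1|^2-|\delta|^2).$$
Expanding in the coordinates of $s_i,s_j$ gives $|q_1|^2-|\delta|^2=x_ix_j+y_iy_j$. Multiply by $-\frac12P_{ij}$, sum over pairs and average. This yields $\frac d{dt}g(r_t)\le g_1(r_t)$ whenever $r_t$ has distinct stars.

The discriminant of $r_t$ is analytic in $t$ and nonzero at $t=0$. It therefore vanishes at finitely many points of $[0,\tau]$, and the inequality can be integrated. The result for every $r$ follows by density and the continuity of $g$ and $g_1$. ∎

**Proposition 3.5.** *For every $J$, every $\eta\in(0,1]$, every admissible feedback and all $\psi,\phi\in\mathbb C^N$, the process*
$$e^{Mt/2}\,\|A_t\psi\wedge A_t\phi\|_\star$$
*is a continuous $\mathbb Q$-supermartingale for the filtration of $(Y,Y')$.*

*Proof.* First let $H=0$. We have $(e^{\theta J_z})^{\otimes2}w_r=w_{e^{\theta J_z}r}$. The map $r\mapsto e^{\theta J_z}r$ replaces $s_i$ by $e^{\theta\sigma_z/2}s_i$, hence $p_i$ by
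$$c_i+(p_i-c_i)\cosh\theta+a_i\sinh\theta.$$
Taking the Gaussian average gives, uniformly for bounded $r$,
$$\mathbb E_{\mathbb Q}\,g(e^{B_\tau J_z}r)=g(r)+\tau g_2(r)+O(\tau^2),$$
where
$$g_2(r)=\gamma\Big\langle\frac12\sum_i(p_i-c_i)P_i+\sum_{i<j}a_ia_jP_{ij}\Big\rangle_{\mathcal B}.$$
Turning the star $i$ replaces $p_i$ by $p_i-2c_i$. Thus
$$g_3(r):=\frac12\sum_i\big(g(r^{(i)})-g(r)\big)=-\gamma\Big\langle\sum_ic_iP_i\Big\rangle_{\mathcal B}.$$
Lemmas 3.3 and 3.4 and the triangle inequality now give, uniformly for $\|r\|=1$,
$$\mathbb E_{\mathbb Q}\|A_\tau^{\otimes2}w_r\|_\star\le\Big(1-\frac\tau2\Big)g(r)+\tau(g_1+g_2+g_3)(r)+o(\tau).\tag8$$

We claim that $g_1+g_2+g_3=0$. The terms $a_ia_j$ and the multiples of $P_r$ cancel. The remaining integrand is
$$-\frac32\sum_ic_iP_i+\sum_{i<j}\big(b_ib_j+(1-|\mathbf v|^2)(x_ix_j+y_iy_j)\big)P_{ij}.$$
Let $\Theta=y\partial_x-x\partial_y$. Then $\Theta p_i=b_i$, $\Theta b_i=-c_i$, $\partial_xp_i=x_i$ and $\partial_yp_i=y_i$. Hence the integrand equals
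$$\frac12\Theta^2P_r+\frac12\partial_x\big((1-|\mathbf v|^2)\partial_xP_r\big)+\frac12\partial_y\big((1-|\mathbf v|^2)\partial_yP_r\big).$$
The first term integrates to zero over $\mathcal B$ by rotation invariance. The other two do so because $1-|\mathbf v|^2$ vanishes on the boundary. This proves the claim.

Since $g$ is homogeneous and bounded away from zero on the unit sphere, (6) and (8) imply
$$\mathbb E_{\mathbb Q}\|A_\tau^{\otimes2}w\|_\star\le(1-\tau/2+o(\tau))\|w\|_\star,$$
uniformly in $w$. Subdividing $[0,t]$ and using independent increments gives
$$\mathbb E_{\mathbb Q}\|A_t^{\otimes2}w\|_\star\le e^{-t/2}\|w\|_\star.$$
By rotation invariance, this holds for every fixed measurement axis. Successive conditioning then proves the supermartingale property for adapted axes that are constant on the intervals of a deterministic grid.

For a general feedback, pass to the rotating frame, which leaves the norm unchanged. The axes $\mathbf n_{\lfloor jt\rfloor/j}$ converge boundedly to $\mathbf n_t$ as $j\to\infty$. By the Itô isometry and Gronwall's lemma, the corresponding propagators converge in $L^2(\mathbb Q)$ at each time. The supermartingale inequality passes to the limit. ∎

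We next extend the estimate to mixed states.

**Lemma 3.6.** *For every admissible feedback and all $\rho_0,\hat\rho_0\in\mathcal S_N$, there is a continuous $\mathbb Q$-supermartingale $X\ge0$ with $X_0\le2N^{3/2}$ such that*
$$\mathrm{Tr}(A_t\rho_0A_t^*)\,\mathrm{Tr}(A_t\hat\rho_0A_t^*)-\mathrm{Tr}(A_t\rho_0A_t^*A_t\hat\rho_0A_t^*)\le e^{-Mt}X_t^2.$$

*Proof.* Write $\rho_0=\sum_a\psi_a\psi_a^*$ and $\hat\rho_0=\sum_b\phi_b\phi_b^*$. The left side equals $\sum_{a,b}|A_t\psi_a\wedge A_t\phi_b|^2$.

For the uniform probability $d\mathbf v$ on the sphere, Schur's lemma gives $N\int\varphi_{\mathbf v}\varphi_{\mathbf v}^*\,d\mathbf v=I$. Put $h(\mathbf v)=\varphi_{\mathbf v}^*\rho_0\varphi_{\mathbf v}$ and $\hat h(\mathbf v)=\varphi_{\mathbf v}^*\hat\rho_0\varphi_{\mathbf v}$. Both have integral $1/N$.

Expand each $\psi_a$ and $\phi_b$ in coherent states. Minkowski's inequality and Lemma 3.1 give the desired bound with
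$$X_t=e^{t/2}N^2\iint\sqrt{h(\mathbf v)\hat h(\mathbf v')}\ \|A_t\varphi_{\mathbf v}\wedge A_t\varphi_{\mathbf v'}\|_\star\,d\mathbf v\,d\mathbf v'.$$
This is a supermartingale by Proposition 3.5. Lemma 3.2 and the Cauchy–Schwarz inequality give $X_0\le N\sqrt{3N}$. ∎

### 3.3 Forgetting of the initial state

**Theorem 3.7.** *Assume $\eta=1$. The following holds for every $J$ and every admissible feedback.*

*(i) If $\rho_0\le c\hat\rho_0$, then for all $t\ge0$,*
$$\mathbb E\,\mathcal D(\rho_t,\hat\rho_t)\le\mathbb E\sqrt{1-\mathrm{Tr}(\rho_t\hat\rho_t)}\le2\sqrt c\,N^{3/2}e^{-Mt/2},$$
*and almost surely*
$$\sup_{t\ge0}\,e^{Mt}\big(1-\mathcal F(\rho_t,\hat\rho_t)\big)<\infty.\tag9$$

*(ii) For arbitrary $\rho_0,\hat\rho_0\in\mathcal S_N$, almost surely either (9) holds or*
$$\liminf_{t\to\infty}\frac1t\int_0^t\big(\mathrm{Tr}\,J_z(\rho_s-\hat\rho_s)\big)^2ds\ge\frac12.\tag{10}$$

*Proof.* Put $\Lambda_t=Z_t/\hat Z_t$. Lemma 3.6 reads
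$$1-\mathrm{Tr}(\rho_t\hat\rho_t)\le e^{-t}(X_t/Z_t)^2\Lambda_t.\tag{11}$$
By (4), $X/Z$ is a nonnegative continuous $\mathbb P$-supermartingale. Its mean is at most $2N^{3/2}$, and its paths are almost surely bounded. Under the assumption of (i), $\Lambda_t\le c$. So (i) follows from (2) and (11).

For (ii), let $\Delta_t=\mathrm{Tr}\,J_z(\rho_t-\hat\rho_t)$ and $I_t=\int_0^t\Delta_s^2ds$. Itô's formula gives
$$\log\Lambda_t=2\int_0^t\Delta_s\,dW_s+2I_t.$$
On $\{I_\infty<\infty\}$, the process $\Lambda$ is almost surely bounded, and (9) follows.

On $\{I_\infty=\infty\}$, the law of large numbers for martingales gives $\Lambda_t\le Ce^{(2+\varepsilon)I_t}$ for every $\varepsilon>0$, with a finite random constant $C$. Since $|\Delta_t|\le2J\mathcal D(\rho_t,\hat\rho_t)$, (2) and (11) imply
$$\dot I_t\,e^{-(2+\varepsilon)I_t}\le C'e^{-t}.$$
Integrating over $[t,\infty)$ yields $e^{-(2+\varepsilon)I_t}\le(2+\varepsilon)C'e^{-t}$. Hence $\liminf I_t/t\ge1/(2+\varepsilon)$. Letting $\varepsilon\to0$ gives (10). ∎

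**Remark.** The estimate $\hat\rho_0=I/N$ satisfies the assumption of (i) with $c=N$, whatever $\rho_0$ is. The choice $\hat\rho_0=\rho_0$ gives a purification bound valid under every admissible feedback. The alternative (10) cannot be removed: it occurs when $H=0$ and the initial states are distinct eigenstates of $J_z$.

**Remark.** For $J=\frac12$, the supermartingale of Proposition 3.5 is constant, because $|\det A_t|=e^{-Mt/2}$. For $\eta=1$, this gives $1-\mathcal F_t=(1-\mathcal F_0)e^{-Mt}/(Z_t\hat Z_t)$, the integrated form of the identity of Liang et al. (2019b).

Now let the spin be correlated with a finite-dimensional ancilla, on which neither the probe nor the feedback acts. The joint conditional state $\varrho_t$ solves the first equation of (1) with $\mathbf J\otimes I$ in place of $\mathbf J$. Let $\mathcal E(\varrho)$ be the trace distance from $\varrho$ to the set of separable states.

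**Theorem 3.8.** *For every $\eta\in(0,1]$, every admissible feedback and every initial joint state,*
$$\mathbb E\,\mathcal E(\varrho_t)\le2N^{3/2}e^{-Mt/2}.$$

*Proof.* Extend $\mathcal E$ to positive matrices by homogeneity of degree one. The extension is convex. Jensen's inequality and (4) give
$$\mathbb E\,\mathcal E(\varrho_t)\le\mathbb E_{\mathbb Q}\,\mathcal E\big((A_t\otimes I)\varrho_0(A_t\otimes I)^*\big).$$
By convexity, it suffices to bound the right side for pure $\varrho_0$.

A pure state with spin marginal $\rho$ is at trace distance $\sqrt{1-\lambda_{\max}(\rho)}\le\sqrt{1-\mathrm{Tr}\rho^2}$ from its leading Schmidt product state. Apply Lemma 3.6 with both initial states equal to the spin marginal of $\varrho_0$. The right side is then at most $e^{-t/2}\mathbb E_{\mathbb Q}X_t\le2N^{3/2}e^{-t/2}$. ∎

## 4. Optimality and feedback control of the forgetting time

Unless stated otherwise, in this section $H_t=u_tJ_y$, and $\rho_0,\hat\rho_0$ are the eigenstates of $J_y$ with eigenvalues $J$ and $-J$.

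These two states are complex conjugates of each other, and $A_t$ is a real matrix. Therefore $\hat\rho_t=\bar\rho_t$ and $\hat Z_t=Z_t$. The record carries no information about which of the two was prepared, and a function of $\rho_t$ can equally be computed from the estimate. Write $\mathcal D_t=\mathcal D(\rho_t,\hat\rho_t)$.

In the rotating frame, $\mathbf n_t$ moves on the unit circle $\mathbb S$ of the $(x,z)$-plane with angular speed $|u_t|$. Put $\rho_t'=U_t^*\rho_tU_t$. The next lemma implements any rule for choosing the axis.

**Lemma 4.1.** *Let $\nu:\mathcal S_N\to\mathbb S$ be Borel. Let $f\ge0$ be Lipschitz on $\mathcal S_N\times\mathbb S$, with $f(\rho,\nu(\rho))=0$ for all $\rho$. For every bounded time interval and every $\varepsilon>0$, whatever feedback was used earlier, there is a bounded admissible feedback on that interval for which $\mathbb E\int f(\rho_t',\mathbf n_t)\,dt\le\varepsilon$.*

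*Proof.* Divide the interval into steps $[t_j,t_j+\tau]$ with $\tau<1$. During the first $\tau^2$ units of each step, turn the axis to $\nu(\rho'_{t_j})$ using $|u|\le\pi/\tau^2$. Then set $u=0$.

The turning periods contribute $O(\tau)$ to the integral. The equation for $\rho'$ has coefficients bounded independently of $u$, so $\mathbb E\|\rho_t'-\rho_{t_j}'\|=O(\sqrt\tau)$ within a step. The remaining periods therefore contribute $O(\sqrt\tau)$. ∎

**Theorem 4.2.** *In the setting above, the following holds for every $J$ and every $\eta\in(0,1]$.*

*(i) Every admissible feedback $u$ satisfies, for all $t\ge0$,*
$$e^{-Mt/2}\le\mathbb E\,\mathcal D_t\le\sqrt{3N}\,e^{-Mt/2}.$$

*(ii) For every $T>0$, there is a bounded admissible feedback such that*
$$\mathbb E\,\mathcal D_t\ge\Big(1+\frac{12\,e^{Mt/2}}{\sqrt{\eta N}}\Big)^{-2},\qquad0\le t\le T.$$

*(iii) For every $\varepsilon>0$, there is an admissible feedback such that, with probability at least $1-\varepsilon$, we have $\mathcal D_t\ge\frac12e^{-Mt/2}$ for all $t\ge0$.*

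*Proof.* Write $\langle O\rangle=\mathrm{Tr}(O\rho_t')$ and $\mathrm{Cov}(O,O')=\frac12\langle OO'+O'O\rangle-\langle O\rangle\langle O'\rangle$. With $K=\mathbf n_t\cdot\mathbf J$, equation (1) gives
$$d\langle O\rangle=-\tfrac12\langle[K,[K,O]]\rangle\,dt+2\sqrt\eta\,\mathrm{Cov}(O,K)\,dW_t.\tag{12}$$
In particular,
$$d\big(e^{t/2}\langle J_y\rangle\big)=2\sqrt\eta\,e^{t/2}\,\mathrm{Cov}(J_y,K)\,dW_t,\qquad\mathbb E\langle J_y\rangle=Je^{-t/2}=:m(t).\tag{13}$$

If $\pi(j)$ is the distribution of $J_y$ in the state $\rho_t$, then its distribution in $\bar\rho_t$ is $\pi(-j)$. Hence $\mathcal D_t\ge\frac12\sum_j|\pi(j)-\pi(-j)|$. Since $\langle J_y\rangle=\frac12\sum_jj(\pi(j)-\pi(-j))$, we get
$$|\langle J_y\rangle|\le J\mathcal D_t,\qquad\langle J_y\rangle^2\le\langle J_y^2\rangle\,\mathcal D_t,\tag{14}$$
the second bound by the Cauchy–Schwarz inequality.

*Proof of (i).* The lower bound follows from (13) and (14). For the upper bound, write $\rho_0=\varphi\varphi^*$ and $\psi_t=A_t\varphi$. Both $\varphi$ and $\bar\varphi$ are coherent states. By (4) and Jensen's inequality,
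$$\mathbb E\,\mathcal D_t\le\tfrac12\mathbb E_{\mathbb Q}\|\psi_t\psi_t^*-\bar\psi_t\bar\psi_t^*\|_1=\mathbb E_{\mathbb Q}|A_t\varphi\wedge A_t\bar\varphi|.$$
Lemma 3.1, Proposition 3.5 and Lemma 3.2 bound this by $\sqrt{3N}e^{-t/2}$.

*Proof of (ii).* The idea is to keep the axis close to the direction of the mean spin in the $(x,z)$-plane, with a small tilt that keeps the state localized.

Let $\boldsymbol\mu=(\langle J_x\rangle,\langle J_z\rangle)$, and let $C\ge0$ be the covariance matrix of $(J_x,J_z)$. Put
$$v=\mathrm{Tr}\,C=J(J+1)-\langle J_y^2\rangle-|\boldsymbol\mu|^2.$$
Let $\mathbf n^\perp\in\mathbb S$ be orthogonal to $\mathbf n$. The commutation relations give $-\frac12[K,[K,J_y^2]]=(\mathbf n^\perp\cdot\mathbf J)^2-J_y^2$, and (12) gives
$$d\boldsymbol\mu=-\tfrac12(\mathbf n^\perp\cdot\boldsymbol\mu)\,\mathbf n^\perp dt+2\sqrt\eta\,C\mathbf n\,dW_t.$$
Therefore $Q=\mathbb E\langle J_y^2\rangle$ and $V=\mathbb Ev$ satisfy $Q(0)=J^2$, $V(0)=J$ and
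$$
\begin{aligned}
\dot Q&=-Q+\mathbb E\big[(\mathbf n^\perp\cdot\boldsymbol\mu)^2+\mathbf n^\perp\cdot C\mathbf n^\perp\big],\\
\dot V&=Q-\mathbb E\big[\mathbf n^\perp\cdot C\mathbf n^\perp+4\eta|C\mathbf n|^2\big].
\end{aligned}
$$

Let $\mathbf e=\boldsymbol\mu/|\boldsymbol\mu|$, or a fixed unit vector if $\boldsymbol\mu=0$. Set
$$\mathbf n_\pm=\sqrt{1-1/N}\,\mathbf e\pm N^{-1/2}\mathbf e^\perp.$$
Then $|C\mathbf n_+|^2+|C\mathbf n_-|^2\ge2\,\mathrm{Tr}(C^2)/N\ge v^2/N$. Let $\nu$ select the vector with the larger value of $|C\mathbf n_\pm|$, choosing $\mathbf n_+$ in case of a tie. With $\beta=\sqrt{N/\eta}$, this choice satisfies
$$(\mathbf n^\perp\cdot\boldsymbol\mu)^2\le J^2/N\le\beta^2,\qquad4\eta|C\mathbf n|^2\ge2v^2/\beta^2.$$

Apply Lemma 4.1 on $[0,T]$ to
$$f=\big((\mathbf n^\perp\cdot\boldsymbol\mu)^2-\beta^2\big)_++\big(2v^2/\beta^2-4\eta|C\mathbf n|^2\big)_+.$$
We obtain a bounded feedback for which $\chi(t)=\mathbb Ef(\rho_t',\mathbf n_t)$ has integral at most $e^{-T}\beta^2$. Using $\mathbb Ev^2\ge V^2$, we find
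$$\dot Q\le-Q+V+\beta^2+\chi,\qquad\dot V\le Q-2V^2/\beta^2+\chi.$$

The functions $Q_1=(m+2\beta)^2$ and $V_1=\beta(m+2\beta)$ dominate $Q$ and $V$ at time zero. They satisfy
$$\dot Q_1+Q_1-V_1-\beta^2=\beta m+\beta^2\ge0,$$
$$\dot V_1-Q_1+2V_1^2/\beta^2=(m+2\beta)^2-\beta m/2\ge0.$$
Hence $E=\max(0,Q-Q_1,V-V_1)$ satisfies $E(0)=0$ and $\dot E\le E+\chi$ almost everywhere. Gronwall's lemma gives $E\le\beta^2$, so $Q\le(m+3\beta)^2$ on $[0,T]$.

By (14) and the Cauchy–Schwarz inequality,
$$\mathbb E\,\mathcal D_t\ge m^2/Q\ge(1+3\beta/m)^{-2}.$$
Finally, $J\ge N/4$ gives $\beta/m\le4e^{t/2}/\sqrt{\eta N}$.

*Proof of (iii).* We cancel the noise in (13), as in the qubit protocol of Jacobs (2003). The condition $\mathrm{Cov}(J_y,\mathbf n\cdot\mathbf J)=0$ is one homogeneous linear equation for $\mathbf n\in\mathbb S$, so it has a Borel solution $\nu$.

Apply Lemma 4.1 with $f=\mathrm{Cov}(J_y,\mathbf n\cdot\mathbf J)^2$ on successive unit intervals. Choose the tolerances so that the martingale in (13) has expected total quadratic variation at most $\varepsilon J^2/4$. By Doob's inequality, it stays above $J/2$ for all time with probability at least $1-\varepsilon$. The first bound in (14) completes the proof. ∎

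Parts (i) and (ii) locate the longest achievable memory of this pair. At time $t=(\log N+s)/M\ge0$,
$$\big(1+12\,e^{s/2}/\sqrt\eta\big)^{-2}\le\sup_u\mathbb E\,\mathcal D_t\le\sqrt3\,e^{-s/2}.$$
For fixed $\eta$, the supremum thus falls from nearly one to nearly zero around $(\log N)/M$, within a window whose width does not depend on $N$.

We return to general admissible feedbacks and initial states. For $\eta=1$, define the worst-case forgetting time $T_N$ as the infimum of all $T\ge0$ such that $\mathbb E\,\mathcal D(\rho_t,\hat\rho_t)\le\frac14$ for every $t\ge T$, every admissible feedback and every pair with $\rho_0\le2\hat\rho_0$.

**Corollary 4.3.** *Assume $\eta=1$. For every $J$, neither the mean rate nor the almost sure rate in Theorem 3.7(i) can be improved. Moreover,*
$$\log N-7\le MT_N\le3\log N+5.$$

*Proof.* Take $\rho_0$ as in Theorem 4.2, and use the estimate $(\rho_0+\bar\rho_0)/2$, for which $c=2$. The two components have the same likelihood. So the estimate at time $t$ is $(\rho_t+\bar\rho_t)/2$, which is at distance $\mathcal D_t/2$ from $\rho_t$. Parts (i) and (iii) of Theorem 4.2, together with (2), prove optimality of the two rates.

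If $N\ge900$, part (ii) at $e^{Mt}=N/900$ gives $\mathbb E\,\mathcal D_t/2\ge\frac12(1.4)^{-2}>\frac14$. This proves the lower bound on $T_N$, which is trivial for smaller $N$. The upper bound follows from Theorem 3.7(i) with $c=2$, since $\log128<5$. ∎

**Remark.** The logarithm is caused by the control. For $H=\omega J_z$, the matrix $A_t$ is diagonal, and $\mathbb E_{\mathbb Q}|(A_t)_{ii}(A_t)_{jj}|=e^{-Mt(i-j)^2/2}$. Expanding in the eigenbasis of $J_z$ in the proof of Lemma 3.6 gives, for $\eta=1$ and $\rho_0\le c\hat\rho_0$,
$$\mathbb E\,\mathcal D(\rho_t,\hat\rho_t)\le\sqrt c\sum_{i\ne j}\sqrt{(\rho_0)_{ii}(\hat\rho_0)_{jj}}\;e^{-Mt(i-j)^2/2}\le2\sqrt c\sum_{l\ge1}e^{-Mtl^2/2}.$$
This bound does not depend on $N$.

**Remark.** For $\eta=1$, the rate in Theorem 3.8 is also optimal. With $\varphi$ as in the proof of Theorem 4.2, start from $(\varphi\otimes e_0+\bar\varphi\otimes e_1)/\sqrt2$. At time $t$, the state has fidelity $(1+\mathcal D_t)/2$ with a maximally entangled vector of Schmidt rank two. Separable states have fidelity at most $1/2$ with such a vector. Hence $\mathcal E(\varrho_t)\ge\mathcal D_t/2$, and the lower bounds of Theorem 4.2 apply.

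## 5. Conclusion

For a perfectly measured spin and an initial estimate that dominates the actual state, the worst forgetting rate over all feedback rotations is exactly $M/2$, whatever the value of $J$. Feedback can delay the onset of forgetting, but only by a time logarithmic in the dimension. The entanglement bound and the memory time of the two extreme eigenstates of $J_y$ hold at every positive efficiency.

Two questions remain open here. The first is whether, for $\eta<1$, general dominated pairs of states are forgotten at a rate independent of $J$. The second is whether the coefficient $3$ in Corollary 4.3 can be lowered to $1$.
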